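\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title{Deep-Relative-Trust Diffusion Can Overfit Smooth Convex Problems in Logarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep-relative-trust (DRT) diffusion gives every layer its own adaptive combination weights, and has been observed to reduce the generalization gap on sparse networks. We ask how far this observation can become a guarantee for convex, $\delta$-smooth, $G$-Lipschitz losses. On such losses, classical diffusion with step-size $\mu$ and $n$ samples per agent needs order $n/\mu$ iterations to overfit. Suppose that the weights at consensus are symmetric and unclipped, with mixing rate $\lambda_2\in[1/2,1)$, that layer norms stay above $R$, that $\mu$ is fixed and small, and that $n$ is large. We prove that full-gradient DRT diffusion with two or more layers reaches a constant gap, in the worst case, after
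$\Theta\big(R^2(1-\lambda_2)^2\log n/(\mu^3\delta G^2)\big)$
iterations, with universal constants. Poorly connected networks therefore overfit sooner. The example has non-IID data and dimension linear in $n$. A variant with IID data and single-sample gradients overfits logarithmically many steps into the second epoch.
\end{abstract}

\section{Introduction}
Let each of $K$ agents hold $n$ samples $z_{k,1},\dots,z_{k,n}$ from a distribution $\mathcal P_k$, with all samples independent. The model $w=\mathrm{col}\{w^{(p)}\}_{p=1}^L$ is divided into $L$ blocks, called layers. A loss $Q$ defines the local risks
\begin{equation}
J_k(w)=\mathbb E_{z\sim\mathcal P_k}Q(w;z),\quad
\widehat J_k(w)=\frac1n\sum_{j=1}^nQ(w;z_{k,j}).
\end{equation}
Their averages over $k$ are $J$ and $\widehat J$, and the generalization gap is $\Gamma(w)\triangleq J(w)-\widehat J(w)$. Starting from a common deterministic point $w_0$, classical diffusion \cite{Sayed} runs
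\begin{subequations}\label{eq:diff}
\begin{align}
\psi_{k,i}&=w_{k,i}-\mu g_{k,i},\label{eq:adapt}\\
w_{k,i+1}&=\textstyle\sum_{\ell}a_{\ell k}\psi_{\ell,i}.\label{eq:combine}
\end{align}
\end{subequations}
Here $g_{k,i}$ is either the full gradient $\nabla\widehat J_k(w_{k,i})$ or the gradient on one local sample.

Li, Fainman and Vlaski \cite{DRT} replace the $a_{\ell k}$ by weights that depend on the layer and on the iterates, derived from deep relative trust \cite{Bernstein}. Their analysis concerns stationarity. Their experiments show a smaller generalization gap on sparse graphs, and they propose to study this effect along the lines of \cite{Zhu22,Zhu23}.

The basic test for such a theory is the class of smooth, convex, Lipschitz losses. There, gradient steps and averaging steps are both non-expansive. For doubly stochastic weights this bounds the expected gap after $T$ steps by a constant times $\mu T/(Kn)$, on every graph \cite{Hardt,Richards,LeBars}; see \cite{Wang} for high-probability bounds. These results take the weights to be independent of the data. State-dependent weights have been studied for their convergence \cite{Lobel,Verma}. Rapid overfitting of gradient methods is known for convex losses without a uniform smoothness bound \cite{Amir,Schliserman,Livni}, including during a second epoch \cite{Vansover}. For smooth convex losses, the closest result we know is that Nesterov's method has exponentially poor uniform stability \cite{Attia}. Instability alone does not give a lower bound on the gap.

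In this work we determine, up to universal constants, the worst-case time at which full-gradient DRT diffusion overfits on this class. The result holds for the symmetric networks of Assumption~\ref{as:net}, small fixed $\mu$, large $n$, and layer norms bounded below. With $L\ge2$ layers, the time is proportional to $(1-\lambda_2)^2\mu^{-3}\log n$, where $\lambda_2$ is the mixing rate. Hence the observed advantage cannot be proved from smoothness, bounded gradients and convexity, and even the classical guarantee is lost. The cause is that different layers can weight the agents differently, so that their joint update is no longer a gradient step on a convex function.

Our example borrows two devices: Feldman's use of nearly orthogonal vectors \cite{Feldman}, and the encoding of the training set in the iterate \cite{Schliserman,Livni,Vansover}. The new parts are the instability created by the DRT weights and the matching bound on its strength.

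\section{DRT Diffusion}
Let $C=[c_{\ell k}]$ be nonnegative, with $c_{\ell k}>0$ exactly when $\ell$ is in the neighborhood $\mathcal N_k\ni k$. Write $n_k=|\mathcal N_k|$ and $\mathcal N_k^-=\mathcal N_k\setminus\{k\}$. Given $\kappa\ge0$, agent $k$ gives each $\ell\in\mathcal N_k^-$ the score
\begin{equation}\label{eq:score}
b^{(p)}_{\ell k,i}=\frac{c_{\ell k}}{\|w^{(p)}_{\ell,i}\|^2+\kappa}
\prod_{q\ne p}\bigg(1+\frac{\|w^{(q)}_{k,i}-w^{(q)}_{\ell,i}\|^2}{\|w^{(q)}_{\ell,i}\|^2+\kappa}\bigg).
\end{equation}
This is the score of \cite{DRT}, after cancelling the factor $q=p$ and dropping the common constant $2^{L+1}$. Each score is clipped at $N$ times the smallest score in $\mathcal N_k^-$, giving $\check b^{(p)}_{\ell k,i}$. The normalization in \cite{DRT} then amounts to
\begin{equation}\label{eq:weights}
a_{kk}=\frac{c_{kk}}{c_{kk}+n_k-1},\quad
a^{(p)}_{\ell k,i}=\frac{(1-a_{kk})\,\check b^{(p)}_{\ell k,i}}{\sum_{j\in\mathcal N_k^-}\check b^{(p)}_{jk,i}},
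\end{equation}
with $a^{(p)}_{kk,i}=a_{kk}$. DRT diffusion keeps \eqref{eq:adapt} and replaces \eqref{eq:combine} by
\begin{equation}\label{eq:drt}
w^{(p)}_{k,i+1}=\sum_{\ell\in\mathcal N_k}a^{(p)}_{\ell k,i}\,\psi^{(p)}_{\ell,i}.
\end{equation}
The weights are evaluated before the gradient step, as in the recursion analyzed in the appendix of \cite{DRT}.

When all agents agree, the weights form a matrix $A=[a_{\ell k}]$ that depends on neither the layer nor the iterate. We compare \eqref{eq:drt} with classical diffusion using this $A$.

\section{Generalization Analysis}
\begin{assumption}[Network]\label{as:net}
We have $K\ge3$ and $c_{\ell k}<Nc_{jk}$ for all $\ell,j\in\mathcal N_k^-$. The matrix $A$ is symmetric, its second largest eigenvalue $\lambda=\lambda_2$ lies in $[1/2,1)$, and no eigenvalue is below $-\lambda$.\qed
\end{assumption}
Any connected symmetric stochastic matrix with positive diagonal arises as $A$ for large enough $N$: take $c_{\ell k}=a_{\ell k}$ and $c_{kk}=(n_k-1)a_{kk}/(1-a_{kk})$. The Metropolis matrices of the ring and the hypercube in \cite{DRT} satisfy the assumption for every $N>1$.

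\begin{assumption}[Smooth convex loss]\label{as:loss}
Each $Q(\cdot;z)$ is convex with $\delta$-Lipschitz gradient. On the support of $\mathcal P_k$ it is $G_k$-Lipschitz, where $\frac1K\sum_kG_k^2\le G^2$. The value $Q(w_0;z)$ does not depend on $z$.\qed
\end{assumption}
The last condition is a normalization, since subtracting $Q(w_0;z)$ changes neither the iterates nor the expected gap.

The weights respond to relative differences, so a scale for the layers is needed. Fix $R>0$ with $R^2\ge\kappa$. We call time $i$ \emph{regular} if
\begin{equation}
\|w^{(p)}_{k,j}\|^2+\kappa\ge R^2\quad\text{for all }k,\ p\text{ and }j<i.
\end{equation}
If $\kappa>0$ and $R=\sqrt\kappa$, every time is regular. The time scale in our results is
\begin{equation}\label{eq:tau}
\tau\triangleq\frac{R^2(1-\lambda)^2}{\mu^3\delta G^2}.
\end{equation}
Constants in $O(\cdot)$, and the threshold for ``small $\mu$'', depend only on $(C,N,R,G,\delta)$. The threshold for ``large $n$'' may also depend on $\mu$ and $L$. The symbol $o(1)$ refers to $n\to\infty$ with $\mu$ fixed.

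\subsection{Network Disagreement and Weights}
For $X=(X_1,\dots,X_K)$ with scalar or vector entries, let $\bar X$ be the average, $\wt X_k=X_k-\bar X$, and $\|X\|^2=\frac1K\sum_k\|X_k\|^2$. Matrices of size $K$ act on the agent index. Define
\begin{align}
|X|_A^2&\triangleq\|X\|^2-\|AX\|^2\notag\\
&=\frac1{2K}\sum_{k,\ell}[A^2]_{\ell k}\|X_\ell-X_k\|^2\ge(1-\lambda)\|\wt X\|^2.\label{eq:dir}
\end{align}
Let $X_{[k]}=\sum_{\ell\ne k}a_{\ell k}X_\ell/(1-a_{kk})$. For $h\in\mathbb R^K$, put
\begin{equation}
\B(h,X)\triangleq\frac1K\sum_k\sum_{\ell\ne k}a_{\ell k}(h_\ell-h_{[k]})(X_\ell-X_{[k]}).
\end{equation}
This form is unchanged when a constant is added to either argument. Fix $f\in\mathbb R^K$ with $Af=\lambda f$ and $\|f\|=1$, and note that $\bar f=0$.

\begin{lemma}[Neighborhood covariance]\label{lem:cov}
Under Assumption~\ref{as:net}, $\|\B(h,X)\|\le|h|_A|X|_A$ and
\begin{equation}
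\tfrac12(1-\lambda)\le\B(f,f)\le2(1-\lambda).
\end{equation}\qed
\end{lemma}
\begin{proof}
A mean minimizes squared deviations, so
\[
\sum_{\ell\ne k}a_{\ell k}\|X_\ell-X_{[k]}\|^2\le\sum_\ell a_{\ell k}\|X_\ell-(AX)_k\|^2.
\]
The right side averages over $k$ to $|X|_A^2$. Cauchy--Schwarz and $|f|_A^2=1-\lambda^2$ give both upper bounds. Centering at $f_k$ instead gives
\[
\B(f,f)=2(1-\lambda)-\frac{(1-\lambda)^2}K\sum_k\frac{f_k^2}{1-a_{kk}}.
\]
The spectral decomposition of $A$ shows that $1-a_{kk}\ge(1-\lambda)(1-1/K)\ge\frac23(1-\lambda)$, which gives the lower bound.
\end{proof}

Let $P_i^{(p)}$ be the row-stochastic matrix with $(k,\ell)$ entry $a^{(p)}_{\ell k,i}$, and set
\begin{equation}
E_i^{(p)}=P_i^{(p)}-A,\quad h^{(p)}_{k,i}=\log\big(\|w^{(p)}_{k,i}\|^2+\kappa\big).
\end{equation}

\begin{lemma}[Weights near consensus]\label{lem:weights}
Let Assumptions \ref{as:net}--\ref{as:loss} hold, let $\mu$ be small, and let $i+1$ be regular. Then $\|\wt w_j\|\le\mu G/(1-\lambda)$ for $j\le i+1$. Each $E=E_i^{(p)}$ has entries $O(\mu)$ and satisfies, for all $X$,
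\begin{gather}
\overline{EX}=-\B(h_i^{(p)},X)+O(\mu^2)\|\wt X\|,\label{eq:exp}\\
\|EX\|\le B\mu\|\wt X\|,\qquad\|\overline{EX}\|\le\omega|X|_A,\label{eq:adm}
\end{gather}
where $B=O(1)$ and $\omega=11\mu G/(R\sqrt{1-\lambda})$.\qed
\end{lemma}
\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

\subsection{Expansion and Generalization Gap}
Call a tuple $P=(P^{(p)})_p$ of row-stochastic matrices \emph{admissible} if every $E=P^{(p)}-A$ satisfies \eqref{eq:adm}. It acts on a network state layer by layer. Although $P$ may differ from $A$ by order $\mu$, one step with $P$ held fixed expands distances only by order $\mu^3$, in a suitable norm.

\begin{lemma}[Expansion rate]\label{lem:expansion}
Let Assumptions \ref{as:net}--\ref{as:loss} hold and let $\mu$ be small. For admissible $P$, the map
$X\mapsto P\,\mathrm{col}\{X_k-\mu\nabla\widehat J_k(X_k)\}$
is $e^{1000/\tau}$-Lipschitz in the norm
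\begin{equation}
\|X\|_*^2=\|X\|^2+\Lambda\|\wt X\|^2,\qquad\Lambda=\frac{1-\lambda}{4\mu\delta}.
\end{equation}\qed
\end{lemma}
\begin{proof}
Let $\Delta$ be the difference of two inputs, $D$ the difference of their gradients, and $Y=\Delta-\mu D$. Co-coercivity and $\mu\delta\le1$ give $\|Y\|^2\le\|\Delta\|^2-\frac\mu\delta\|D\|^2$. Also $\|\wt Y\|^2\le\|\wt\Delta\|^2+2\mu\|\wt Y\|\|D\|$. Maximizing over $\|D\|$ and using \eqref{eq:dir},
\begin{equation}\label{eq:grad}
\|Y\|_*^2\le\|\Delta\|_*^2+\mu\delta\Lambda^2\|\wt Y\|^2\le\|\Delta\|_*^2+\tfrac\Lambda4|Y|_A^2.
\end{equation}
Summing squares over layers shows that \eqref{eq:adm} holds for the whole tuple. Hence, for small $\mu$,
\begin{align*}
\|\overline{PY}\|&\le\|\bar Y\|+\omega|Y|_A,\\
\|\wt{PY}\|^2&\le\|A\wt Y\|^2+O(\mu)\|\wt Y\|^2\le\|\wt Y\|^2-\tfrac12|Y|_A^2.
\end{align*}
Now use $\|X\|_*^2=\|\bar X\|^2+(1+\Lambda)\|\wt X\|^2$, $\omega^2\le\frac12$ and \eqref{eq:grad}:
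\begin{align*}
\|PY\|_*^2&\le\|\Delta\|_*^2+2\omega\|\bar Y\||Y|_A-\tfrac\Lambda4|Y|_A^2\\
&\le\|\Delta\|_*^2+(4\omega^2/\Lambda)\|\bar Y\|^2.
\end{align*}
Finally, $\|\bar Y\|\le\|Y\|\le\|\Delta\|_*$ and $4\omega^2/\Lambda=1936/\tau$.
\end{proof}

The actual weights change when a sample is replaced, so Lemma~\ref{lem:expansion} is not yet a stability bound for DRT diffusion. We apply it to all admissible weight sequences at once.

\begin{theorem}[No early overfitting]\label{thm:upper}
Let Assumptions \ref{as:net}--\ref{as:loss} hold, let $\mu$ be small, and use full gradients. For $n\ge2$ and $T\ge1$, with probability at least $1-1/n$,
\begin{equation}\label{eq:upper}
|\Gamma(w_{k,i})|\le O(1)\,e^{1000T/\tau}\sqrt{\frac{LT^3\log(nT)}n}
\end{equation}
for all $k$ and all regular $i\le T$. In particular, the bound is at most $n^{-1/4}$ when $n$ is large and $T\le\tau\log n/5000$. If $L=1$, the exponential factor can be removed.\qed
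\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{A Matching Example}
\subsection{Example Setup}
Throughout this section Assumption~\ref{as:net} holds, $\mu$ is small and $n$ is large. A sample is $z=(j,\xi)$, where the index $j$ is uniform on $[M]=\{1,\dots,M\}$ and $M=2Kn$. We treat two settings together. Each specifies the scalar $\xi$ and three parameters $\chi,\theta,i_0$.

\emph{Setting I (non-IID, full gradients).} Agent $k$ always has $\xi=f_k$, and
\[
\chi=1,\qquad\theta=\frac{\mu G}{32R(1-\lambda)},\qquad i_0=K.
\]

\emph{Setting II (IID, single samples).} At every agent, $\xi$ is uniform on $\{\pm\chi\}$ and independent of $j$. In each epoch of $n$ steps, each agent visits its samples in a fresh uniformly random order. Here $i_0=n+K$ and
\[
\chi=\tfrac14\min\{1,\delta R/G\},\qquad\theta=\frac{\mu G(1-\lambda)}{240KR}.
\]

Choose unit vectors $e_S\in\mathbb R^{12M}$, one for each $S\subseteq[M]$, with pairwise inner products at most $1/2$. Normalized random sign vectors work, since by Hoeffding's inequality they fail with probability at most $4^Me^{-12M/8}<1$. Put $u_S=(1,e_S)/\sqrt2$, and let $\mathcal C_j$ be the convex cone generated by $\{u_S:j\in S\}$. The vector $(-\frac12,e_S)$ has nonpositive inner product with every $u_{S'}$, $S'\ne S$. Testing against it gives
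\begin{equation}\label{eq:cone}
\dist(u_S,\mathcal C_j)\ \begin{cases}=0,&j\in S,\\ \ge1/\sqrt{10},&j\notin S.\end{cases}
\end{equation}

There are two layers, $w^{(1)}=(r,x)$ and $w^{(2)}=(r',t,m,y)$. Here $r,r',t$ are scalars, $m\in\mathbb R^M$ and $x,y\in\mathbb R^{12M+1}$, so the dimension is $50Kn+5$. Initially $r=2R$, $r'=R$, and all other coordinates vanish. The loss ignores $r'$, which only sets the scale of the second layer. Further ignored layers of norm $R$ change nothing, so the example covers every $L\ge2$.

Define convex functions $H$ on $[0,\infty)$ and $F$ on $\mathbb R$ by $H(0)=F(0)=0$ and
\[
H'(s)=\tfrac18\min\{\delta s,G\},\quad F'(s)=-\min\{1,(2-s)_+\}.
\]
Put $\eta=\mu n^{-2}$. Let $\phi(w)$ be the maximum of the affine functions
\begin{gather}
\pm(t-i_0\eta)-\eta/2,\label{eq:clock}\\
n^{-3}\Big[\sum_{j\in S}\big(m_j-\tfrac12n^{-4}\big)-u_S^\top(x+y)\Big],\quad S\subseteq[M].\label{eq:code}
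\end{gather}
Each of them is $1$-Lipschitz. The loss is $Q=Q_1+\dots+Q_5$, where
\begin{subequations}
\begin{align}
Q_1&=H(|r-2R|)+\tfrac G2\,\xi\,(r-2R),\\
Q_2&=H(\|x-(1+\theta\xi)y\|),\\
Q_3&=H(\dist(y,\mathcal C_j)),\\
Q_4&=n^{-2}\big(F(t)+F(m_j)\big),\\
Q_5&=\min_{w'}\big\{n^{-8}\phi(w')+\tfrac\delta{16}\|w-w'\|^2\big\}.
\end{align}
\end{subequations}

The term $Q_4$ advances a clock $t$ and records in $m$ the set $S^\star$ of indices in the training data. At time $i_0$, the term $Q_5$ moves $x$ and $y$ slightly along $u\triangleq u_{S^\star}$. In that direction $Q_3$ vanishes on all training samples and is positive on at least half of the population.

The first two terms amplify this displacement. Through $Q_1$, agents with larger $\xi$ tend to have a smaller first layer, and so receive more weight in that layer only. Through $Q_2$, the same agents prefer $x$ to exceed $y$. Thus $x$ moves ahead of $y$ while $y$ follows $x$, and both grow.

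To check Assumption~\ref{as:loss}, note that $H(\dist(\cdot,\mathcal C))$ is a Moreau envelope of $\frac G8\dist(\cdot,\mathcal C)$ for any closed convex $\mathcal C$. It is convex, $\frac G8$-Lipschitz and $\frac\delta8$-smooth. Likewise $Q_5$ is convex, $n^{-8}$-Lipschitz and $\frac\delta8$-smooth. The linear map in $Q_2$ has norm at most $\sqrt3$. Hence $Q$ is convex and $\delta$-smooth, with Lipschitz constant at most $G(1+|\xi|)/2$. This gives $\frac1K\sum_kG_k^2\le G^2$ in both settings. Finally, $Q(w_0;z)=Q_5(w_0)$ for all $z$.

\subsection{Results and Discussion}
Let $\xi_i\in\mathbb R^K$ list the values of $\xi$ used at step $i$, so that $\|\xi_i\|=\chi$. Put $\gamma=\mu\delta/8$ and
\begin{equation}\label{eq:q}
q_0=0,\qquad q_{i+1}=A(q_i+\wt\xi_i).
\end{equation}
Write $X_{k,i}=u^\top x_{k,i}$ and $Y_{k,i}=u^\top y_{k,i}$, and define
\[
v_i=\frac{\bar X_i+\bar Y_i}2,\quad d_i=\bar X_i-\bar Y_i,\quad s_i=\frac{\bar r_i}{\bar r_i^2+\bar X_i^2+\kappa}.
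\]

\begin{lemma}[Growth relation]\label{lem:growth}
In both settings every time is regular, $r_{k,i}\in[R,3R]$, and $v_{i_0+1}=\mu n^{-11}$. Suppose that $i_0<i\le2n$ and $v_{i_0+1},\dots,v_i\le20R$. Then $v_i>0$, $|d_i|\le2\theta\chi v_i$, and $x_{k,i},y_{k,i}$ are multiples of $u$ with coefficients $(1+O(\mu))v_i$. Moreover,
\begin{align}
\log\frac{v_{i+1}}{v_i}={}&\frac{\gamma\theta}2\Big[\mu Gs_i\B(q_i,q_i+\xi_i)-\theta\chi^2+\frac{\bar\xi_id_i}{v_i}\Big]\notag\\
&+O(\mu^4+\mu^3\lambda^{i-i_0}).\label{eq:growth}
\end{align}\qed
\end{lemma}
\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

Set $\Gamma_0=10^{-3}\min\{\delta R^2,GR\}$. This level does not depend on $n$, $\mu$ or the network.

\begin{theorem}[Overfitting in logarithmic time]\label{thm:lower}
Under Assumption~\ref{as:net}, for small $\mu$ and large $n$, the following holds in Setting I for every training set. For all $k$ and all $i$ with $2\cdot10^5\,\tau\log n\le i\le2n$, DRT diffusion satisfies
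\begin{equation}
\Gamma(w_{k,i})\ge\Gamma_0,\qquad\widehat J(w_{k,i})-\inf\widehat J=O(\mu^2).
\end{equation}
On the same problem, classical diffusion has gap $o(1)$ and $J(w_{k,i})-\inf J=O(\mu^2)$ for all $i\le2n$.\qed
\end{theorem}

\begin{theorem}[IID data]\label{thm:iid}
Under Assumption~\ref{as:net} and for small $\mu$, the following holds in Setting II with probability $1-o(1)$. At some time $i\le n+O(\mu^{-3}\log n)$, DRT diffusion has $\Gamma(w_{k,i})\ge\Gamma_0$ for all $k$. Classical diffusion has gap $o(1)$ for all $i\le2n$.\qed
\end{theorem}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:lower}.
\end{proof}

\subsubsection{Overfitting Time}
Fix $L\ge2$ and use full gradients. Let $T^\star$ be the first time that, for some problem satisfying Assumption~\ref{as:loss} and with probability at least $1/2$, is regular and has an agent with gap at least $\Gamma_0$. For small $\mu$ and large $n$, Theorems \ref{thm:upper} and \ref{thm:lower} give
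\begin{equation}
T^\star=\Theta\bigg(\frac{R^2(1-\lambda)^2}{\mu^3\delta G^2}\,\log n\bigg).
\end{equation}
The constants are universal, and we have not optimized them. For $L=1$, Theorem~\ref{thm:upper} gives $T^\star\ge n^{1/3-o(1)}$. The logarithmic time thus appears as soon as there is a second layer.

\subsubsection{Topology}
The classical bound is the same on all graphs, whereas $T^\star$ shrinks with the square of the spectral gap. On a Metropolis ring this factor is of order $K^{-4}$. A comparison between two networks requires $\mu$ to be small enough for both. On rings and hypercubes one can take $|f_k|\le\sqrt2$, so there the result also holds with a common Lipschitz constant for all agents.

\subsubsection{Scope}
These are worst-case statements about losses whose parameters are split into blocks, which is how the convergence analysis of \cite{DRT} treats layers. They do not contradict the ResNet experiments there. They show that an explanation of those experiments must use further properties of the model or the data. We do not claim that the additive term in Theorem~\ref{thm:iid} is sharp.

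\appendices
\section{Proof of Lemma \ref{lem:weights}}\label{app:weights}
We show by induction that, for $j\le i$,
\begin{equation}\label{eq:ind}
\wt w_{j+1}=A\wt w_j+e_j,\qquad\bar e_j=0,\quad\|e_j\|\le\mu G.
\end{equation}
Suppose that this holds for $j<i$. Since $\wt w_0=0$, we have $\|\wt w_i\|\le\mu G/(1-\lambda)$. For $|s|\le\lambda$,
\[
s^{2j}(1-s^2)\le2\lambda^j|s|^j(1-|s|)\le\frac{2\lambda^j}{j+1}.
\]
Applying this to the eigenvalues of $A$ on mean-zero vectors,
\begin{align}
|w_i|_A&\le\sqrt2\mu G\sum_{j\ge0}\frac{\lambda^{j/2}}{\sqrt{j+1}}\notag\\
&\le\sqrt2\mu G\Big(1+\int_0^\infty\frac{e^{-(1-\lambda)s/2}}{\sqrt s}\,ds\Big)\notag\\
&\le\frac{5\mu G}{\sqrt{1-\lambda}}.\label{eq:energy}
\end{align}

Fix $p$ and write $h=h_i^{(p)}$. The map $w\mapsto\sqrt{\|w\|^2+\kappa}$ is $1$-Lipschitz, and $2\log(\cdot)$ is $(2/R)$-Lipschitz on $[R,\infty)$. Regularity therefore gives
\begin{equation}\label{eq:hlip}
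|h_\ell-h_k|\le\tfrac2R\|w_{\ell,i}-w_{k,i}\|=O(\mu).
\end{equation}
The product in \eqref{eq:score} lies between $1$ and $\exp(\|w_{k,i}-w_{\ell,i}\|^2/R^2)=1+O(\mu^2)$. Hence
\[
b^{(p)}_{\ell k,i}=c_{\ell k}e^{-h_k}\big(1-(h_\ell-h_k)+O(\mu^2)\big).
\]
By the strict inequality in Assumption~\ref{as:net}, no score is clipped when $\mu$ is small. Normalizing gives, for $\ell\ne k$,
\begin{equation}\label{eq:aexp}
a^{(p)}_{\ell k,i}=a_{\ell k}\big(1-(h_\ell-h_{[k]})+O(\mu^2)\big).
\end{equation}
The matrix $E$ has zero diagonal and $EX=E\wt X$. So \eqref{eq:aexp} proves the bound on the entries, \eqref{eq:exp}, and the first part of \eqref{eq:adm}. By \eqref{eq:dir}, \eqref{eq:hlip} and \eqref{eq:energy}, we have $|h|_A\le\frac{10}{11}\omega$. The second part of \eqref{eq:adm} now follows from \eqref{eq:exp}, Lemma~\ref{lem:cov} and \eqref{eq:dir}.

To close the induction, note that $\|g_i\|\le G$ and $\wt\psi_i=O(\mu)$. Thus $e_i=-\mu A\wt g_i+O(\mu^2)$ has norm at most $\lambda\mu G+O(\mu^2)\le\mu G$.\qed

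\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Put $W=Te^{1000T/\tau}$. For a fixed sequence $\pi$ of $T$ admissible tuples, let $w^\pi_i$ be the run that uses $\pi$ in place of the DRT weights. Averaging does not increase $\max_k\|w_k^{(p)}-w_0^{(p)}\|$, and $\sum_p\max_k\|g^{(p)}_k\|^2\le KG^2$. By Minkowski's inequality over the layers, all iterates up to time $T$, including the intermediate ones, are within $\sqrt KG\mu T$ of $w_0$.

Suppose that an error of norm $O(\mu/n)$ is added at every step. By Lemma~\ref{lem:expansion}, every iterate up to time $T$ moves by at most
\begin{equation}\label{eq:pert}
\sqrt{1+\Lambda}\;W\cdot O(\mu/n)=O(W/n).
\end{equation}

\emph{One sequence.} We follow \cite{Bousquet}. Replacing one sample is an error of the above size, so it moves $w^\pi_{k,i}$ by $O(W/n)$. The replaced term itself changes $\widehat J$ by $O(\mu T/n)$, because all losses agree at $w_0$. Hence $\Gamma(w^\pi_{k,i})$ has bounded differences $O(W/n)$ in each of the $Kn$ samples.

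Its expectation is the average, over the samples $z$, of $\mathbb E[Q(w';z)-Q(w^\pi_{k,i};z)]$. Here $w'$ is the output after replacing $z$ by an independent copy. So the expectation is also $O(W/n)$. McDiarmid's inequality gives, for $s\ge1$,
\begin{equation}\label{eq:mcd}
\mathbb P\big\{|\Gamma(w^\pi_{k,i})|>O(W)\sqrt{s/n}\big\}\le2e^{-s}.
\end{equation}

\emph{All sequences.} Partition $[0,1]^{LK^2T}$ into cubes of side $1/(nT)$. From each cube that contains an admissible sequence, select one. This family does not depend on the data, and has at most $(nT)^{LK^2T}$ members. Take a union bound in \eqref{eq:mcd} over the family and over $k,i$. With probability at least $1-1/n$, all these gaps obey \eqref{eq:upper}.

Let $i\le T$ be regular. By Lemma~\ref{lem:weights}, the realized weights before time $i$, padded with copies of $A$, form an admissible sequence. Replace it by the selected sequence in its cube. The difference of two row-stochastic matrices annihilates constants, so the error per step is $O(\mu T)/(nT)=O(\mu/n)$. By \eqref{eq:pert}, the gap changes by $O(W/n)$. This proves \eqref{eq:upper}. For $T\le\tau\log n/5000$, the bound is $n^{-3/10+o(1)}$.

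If $L=1$, gradient steps and all row-stochastic matrices are non-expansive in the norm $\max_k\|X_k\|$. Then \eqref{eq:pert} holds with $W=T$, and the rest is unchanged.\qed

\section{Proof of Lemma \ref{lem:growth}}\label{app:growth}
\emph{Step 1: the coordinate $r$.} Put $\rho_{k,i}=r_{k,i}-2R$. We claim that $|\rho_{k,i}|\le\min\{R,G/\delta\}$ for all $k,i$. Suppose that this holds up to time $i$. Since $r'=R$ throughout, time $i+1$ is regular. Also $H$ is evaluated in its quadratic range, so
\[
\rho_{i+1}=P_i^{(1)}\big((1-\gamma)\rho_i-\tfrac{\mu G}2\xi_i\big).
\]
In Setting II this recursion preserves the bound $\max_k|\rho_k|\le\mu G\chi/(2\gamma)=\min\{R,G/\delta\}$.

In Setting I we have $\bar\xi_i=0$. Lemma~\ref{lem:weights} gives $\wt\rho_{i+1}=O(\mu)$ and $\bar\rho_{j+1}=(1-\gamma)\bar\rho_j+O(\mu^2)$ for $j\le i$. Hence $\rho_{i+1}=O(\mu)$, and the claim follows.

In both settings $\wt r_{i+1}=A(\wt r_i-\frac{\mu G}2\wt\xi_i)+O(\mu^2)$. Comparison with \eqref{eq:q} yields
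\begin{equation}\label{eq:r}
\wt r_i=-\tfrac{\mu G}2q_i+O(\mu^2),\qquad\|q_i\|\le\frac\chi{1-\lambda}.
\end{equation}

\emph{Step 2: the first displacement.} The minimizer $w'$ in $Q_5$ satisfies
\[
\nabla Q_5(w)=\tfrac\delta8(w-w')\in n^{-8}\partial\phi(w'),
\]
so $\|w-w'\|\le8n^{-8}/\delta$. Suppose that one affine piece of $\phi$ exceeds all the others at $w$ by more than $16n^{-8}/\delta$. Then it is the only active piece at $w'$, and $\nabla Q_5(w)$ is $n^{-8}$ times its gradient.

For $i\le2n$, induction gives
\begin{equation}\label{eq:tm}
|t_{k,i}-i\eta|\le i\mu n^{-8},\quad\|m_{k,i}\|_1\le i(\eta+\mu Mn^{-11}).
\end{equation}
Indeed, these bounds make $t$ and $m$ of size $O(1/n)$, where $F'=-1$.

Let $i\ne i_0$ and $\|x_{k,i}\|,\|y_{k,i}\|\le30R$. One of the pieces \eqref{eq:clock} is then at least $\eta/3$ and the other is negative. All pieces \eqref{eq:code} are at most $O(n^{-3})=o(\eta)$. Thus $Q_5$ acts only on $t$ at such times. The gradients of $Q_2$ and $Q_3$ vanish at $x=y=0$, so $x=y=0$ through time $i_0$.

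Before time $i_0$ the coordinates of $m$ receive only nonnegative increments, and those outside $S^\star$ stay zero. For each $j\in S^\star$, some agent adds at least $\eta/n$ to $m_j$ at least $K$ steps before $i_0$. The graph is connected with self-loops, and its weights are bounded below by \eqref{eq:aexp}. So at time $i_0$, every agent has $m_j$ at least a constant times $\mu n^{-3}$, which exceeds $n^{-4}$.

At that time the piece indexed by $S^\star$ is nonnegative, and exceeds every other piece in \eqref{eq:code} by at least $n^{-7}/2$. Both pieces \eqref{eq:clock} are below $-\eta/3$. Therefore
\[
x_{k,i_0+1}=y_{k,i_0+1}=\mu n^{-11}u\quad\text{for every }k.
\]

\emph{Step 3: an invariant region.} We show by induction on $i>i_0$ that $x_k,y_k$ are multiples of $u$, that $v>0$, and that
\begin{equation}\label{eq:inv}
|d|\le2\theta\chi v,\qquad\|\wt X\|,\|\wt Y\|\le\frac{2\chi}{1-\lambda}\gamma\theta v.
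\end{equation}
We omit the index $i$ and mark time $i+1$ by a plus sign. Products of vectors in $\mathbb R^K$ are entrywise. Recall that $\gamma$ and $\theta$ are constant multiples of $\mu$.

The claims hold at time $i_0+1$. Assume them at a time $i\le2n$ with $v\le20R$. Then $X_k,Y_k=(1+O(\mu))v>0$. By \eqref{eq:cone}, $Q_3$ is at its minimum on every training sample and has zero gradient. By Step 2, $Q_5$ does not act on $x,y$. The residual in $Q_2$ is
\begin{equation}\label{eq:zeta}
\zeta\triangleq X-Y-\theta\xi Y=d\one-\theta v\xi+O(\mu^2v).
\end{equation}
It is $O(\mu v)$, and so lies in the quadratic range of $H$. Thus $x_k,y_k$ remain multiples of $u$, with $X^+=P^{(1)}X'$ and $Y^+=P^{(2)}Y'$, where
\[
X'=X-\gamma\zeta,\qquad Y'=Y+\gamma(\one+\theta\xi)\zeta.
\]
By \eqref{eq:zeta},
\begin{equation}\label{eq:prime}
\begin{aligned}
\wt{X'}&=\wt X+\gamma\theta v\wt\xi+O(\mu^3v),\\
\wt{Y'}&=\wt Y-\gamma\theta v\wt\xi+O(\mu^3v).
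\end{aligned}
\end{equation}
Both are $O(\mu^2v)$, so $E^{(1)}X'$ and $E^{(2)}Y'$ are $O(\mu^3v)$ by \eqref{eq:adm}. It follows that
\begin{align}
\wt X^+&=A(\wt X+\gamma\theta v\wt\xi)+O(\mu^3v),\label{eq:X}\\
\wt Y^+&=A(\wt Y-\gamma\theta v\wt\xi)+O(\mu^3v),\\
d^+&=(1-2\gamma)d+2\gamma\theta v\bar\xi+O(\mu^3v),\label{eq:d}\\
2(v^+-v)&=\gamma\theta\,\overline{\xi\zeta}+\overline{E^{(1)}X'}+\overline{E^{(2)}Y'}.\label{eq:v}
\end{align}
In particular $v^+=(1+O(\mu^3))v$. The main terms of \eqref{eq:X}--\eqref{eq:d} satisfy the bounds \eqref{eq:inv} with slack at least $\chi\gamma\theta v$, because $|\bar\xi|,\|\wt\xi\|\le\chi$ and
\[
\lambda\Big(\frac2{1-\lambda}+1\Big)\le\frac2{1-\lambda}-1.
\]
This slack is of order $\mu^2v$. It absorbs the error terms and the change in $v$, which completes the induction.

\emph{Step 4: the growth rate.} By \eqref{eq:X} and \eqref{eq:q}, the mean-zero vector $e_i=\wt X_i/v_i-\gamma\theta q_i$ obeys $e_{i+1}=Ae_i+O(\mu^3)$, with $e_{i_0+1}=O(\mu^2)$. Hence \eqref{eq:prime} becomes
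\[
\wt{X'}=\gamma\theta v(q+\wt\xi)+O(\mu^3+\mu^2\lambda^{i-i_0})v.
\]
Expand $h_k^{(1)}=\log(r_k^2+X_k^2+\kappa)$ around $(\bar r,\bar X)$. By \eqref{eq:r} and $\wt X=O(\mu^2)$,
\[
\wt h^{(1)}=2s\wt r+O(\mu^2)=-\mu Gs\,q+O(\mu^2).
\]
In the second layer, $\wt Y=O(\mu^2)$ and \eqref{eq:tm} give $\wt h^{(2)}=O(\mu^2)$ for large $n$. Now \eqref{eq:exp} and \eqref{eq:zeta} give
\begin{align*}
\overline{E^{(1)}X'}&=\gamma\theta v\,\mu Gs\,\B(q,q+\xi)+O(\mu^4+\mu^3\lambda^{i-i_0})v,\\
\overline{E^{(2)}Y'}&=O(\mu^4v),\\
\gamma\theta\,\overline{\xi\zeta}&=\gamma\theta(\bar\xi d-\theta\chi^2v)+O(\mu^4v).
\end{align*}
Substituting in \eqref{eq:v} and taking logarithms proves \eqref{eq:growth}.\qed

\section{Proof of Theorems \ref{thm:lower} and \ref{thm:iid}}\label{app:lower}
Recall that $\bar r_i\in[R,3R]$, $\kappa\le R^2$ and $\bar X_i=(1+O(\mu))v_i$. Therefore
\begin{equation}\label{eq:s}
\begin{aligned}
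v_i\le R&\ \Rightarrow\ \tfrac1{4R}\le s_i\le\tfrac1R,\\
19R\le v_i\le20R&\ \Rightarrow\ s_i\le\tfrac1{120R}.
\end{aligned}
\end{equation}
For $v$ to reach $R$, its logarithm must increase by $11\log n+\log(R/\mu)$.

\emph{Growth in Setting I.} Here $\xi_i=f$, $\bar\xi_i=0$ and $q_i=\lambda(1-\lambda^i)f/(1-\lambda)$. So $\B(q_i,q_i+f)=\beta+O(\lambda^i)$, where Lemma~\ref{lem:cov} gives
\[
\frac1{4(1-\lambda)}\le\beta\triangleq\frac{\lambda\B(f,f)}{(1-\lambda)^2}\le\frac2{1-\lambda}.
\]
Up to the error term already present in \eqref{eq:growth}, the bracket there equals $\mu Gs_i\beta-\theta$. By \eqref{eq:s}, this is at least $\theta$ when $v_i\le R$, and at most $-7\theta/15$ when $v_i\ge19R$.

We have $\gamma\theta^2/2=2^{-14}/\tau$. So, until $v$ reaches $R$, its logarithm grows by at least $1/(17000\tau)$ per step, apart from errors with sum $O(\mu^3)$. For large $n$, it reaches $R$ before time $2\cdot10^5\tau\log n$.

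Each step multiplies $v$ by $1+O(\mu^3)$, so the number of steps taken by then tends to infinity with $n$. From that time on $\lambda^{i-i_0}\le\mu$. Consequently $v$ increases whenever $v\le R$, and decreases whenever $v\ge19R$. It stays in $[0.9R,20R]$ until time $2n$.

\emph{Growth in Setting II.} By Chebyshev's inequality, with probability $1-o(1)$ the sample mean of $\xi$ at every agent is at most $n^{-1/3}$ in absolute value. Condition on such a training set. Consider the $I=\lceil c\mu^{-3}\log n\rceil$ steps after $i_0$, where the constant $c$ is chosen below.

Only $o(n)$ samples of the second epoch have been used by the end of these steps. At these steps and at step $i_0$, the law of $\xi_i$ given the past is therefore within $o(1)$, in total variation, of the uniform law on $\{\pm\chi\}^K$. Under the uniform law, the coefficients of $\xi_i$ in an orthonormal eigenbasis of $A$ are centered and uncorrelated, with variance $\chi^2/K$. Take a basis containing $f$. Since $\B$ is positive semidefinite and $q_i$ is bounded, \eqref{eq:q} and Lemma~\ref{lem:cov} give
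\begin{align*}
\mathbb E[\B(q_{i+1},q_{i+1})\mid\text{past}]&\ge\frac{\chi^2\lambda^2}K\B(f,f)-o(1)\\
&\ge b-o(1),
\end{align*}
where $b=\chi^2(1-\lambda)/(8K)$.

Redefine $s_i=1/R$ once $v$ has reached $R$. Then $s_i\in[\frac1{4R},\frac1R]$ is determined by the past, and $\mathbb E[s_i\B(q_i,\xi_i)\mid\text{past}]=o(1)$. Apply Azuma's inequality to the sums of $\B(q_i,q_i)$ and of $s_i\B(q_i,\xi_i)$, whose terms are bounded. With probability $1-o(1)$,
\[
\sum_{i=i_0+1}^{i_0+I}s_i\B(q_i,q_i+\xi_i)\ge\frac{Ib}{5R}.
\]
The other two terms in the bracket of \eqref{eq:growth} add up to at least $-3\theta\chi^2=-\mu Gb/(10R)$. If $v$ stayed below $R$ during these steps, its logarithm would increase by at least
\[
I\Big(\frac{\gamma\theta\mu Gb}{20R}-O(\mu^4)\Big)-O(\mu^3).
\]
This exceeds $12\log n$ for a suitable $c=O(1)$, which is a contradiction for large $n$. So $v$ enters $[R,2R]$ by time $i_0+I+1$.

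\emph{The gap.} In either setting, let $v_i\in[0.9R,20R]$. Then $Y_{k,i}\ge0.8R$. By \eqref{eq:cone}, $Q_3$ vanishes on the training data, while $\dist(y_{k,i},\mathcal C_j)\ge R/4$ for $j\notin S^\star$. Since $|S^\star|\le M/2$ and $H(s)\ge sH'(s)/2$, the term $Q_3$ contributes at least
\[
\tfrac12H(R/4)\ge\tfrac1{512}\min\{\delta R^2,GR\}
\]
to $\Gamma(w_{k,i})$. The term $Q_1$ contributes $0$ in Setting I, and $o(1)$ on the training sets retained in Setting II. At the iterates, $Q_2=O(\mu^2)$ and $Q_4,Q_5=o(1)$ for every sample. Hence $\Gamma(w_{k,i})\ge\Gamma_0$.

In Setting I the linear part of $Q_1$ cancels in both $J$ and $\widehat J$, because $\bar f=0$. We also have $H\ge0$, $F\ge-3/2$ and $\phi\ge-\eta/2$. So both risks are at least $-o(1)$ everywhere. Step 1 of Appendix~\ref{app:growth} gives $H(|r_{k,i}-2R|)=O(\mu^2)$. Thus $\widehat J(w_{k,i})-\inf\widehat J=O(\mu^2)$.

\emph{Classical diffusion.} Steps 1--3 of Appendix~\ref{app:growth} apply with $E=0$. The local update of $(X_k,Y_k)$ is a gradient step on a convex quadratic with a minimum at the origin, so it does not increase $X_k^2+Y_k^2$. Both coordinates are then averaged with the same weights. Hence $\max_k(X_k^2+Y_k^2)$ never exceeds $2\mu^2n^{-22}$ up to time $2n$. Therefore $Q_2,\dots,Q_5$ are all $o(1)$ at the iterates, and the remaining claims follow from the bounds on $Q_1$ above.\qed

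\end{document}
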